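# Learning Curve of the (1+1)-Evolution Strategy with Success-Based and Optimal Step-Size Adaptation on Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected objective value of the (1+1)-evolution strategy (ES) after any number $t$ of iterations on a convex quadratic function with Hessian $H$. The dimension may be infinite, and the eigenvalues may accumulate at zero. Normalize $\mathrm{Tr}(H)=1$. Let $F(t)$ and $\ell(t)$ be the objective value and the path length of the gradient flow from the initial point $m_0$, and let $K(t)=\mathrm{Tr}(He^{-2tH})$. Success-based step-size adaptation, including the 1/5-success rule, follows the curve $F(t)+f(m_0)K(t)$. The best of all step-size rules, even among those that know $H$ and the optimum, follows $F(t)+\ell(t)^2K(t)/t$. The success rule with a cap on the step size attains this optimum. Both laws are two-sided, up to constant factors in value and in time. The constants do not depend on $H$ or the dimension, except for an explicit factor in the lower bounds that is bounded unless the largest eigenvalue is an isolated outlier. As consequences, we obtain exact exponents for power-law spectra, and we show that the 1/5-success rule is optimal from a random start but can lose a factor proportional to the dimension from a fixed one.

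## 1 Introduction

**Background.** The (1+1)-ES with the 1/5-success rule [15, 10] is the basic model of step-size adaptation in black-box optimization. Morinaga, Fukuchi, Sakuma and Akimoto [11] asked how the eigenvalue distribution of the Hessian affects its speed. They proved the asymptotic rate $\exp(-\Omega(L/\mathrm{Tr}(H)))$ on convex quadratic functions, where $L$ is the smallest eigenvalue.

An asymptotic rate says nothing about the first $\mathrm{Tr}(H)/L$ iterations. This number is at least the dimension $d$, so on a large problem it may exceed the entire budget. In a function space it is infinite. We therefore study the whole *learning curve* $t\mapsto\mathbb E[f(m_t)]$. We ask how it depends on the spectrum and the initial point, and whether another step-size rule could improve it.

**Related Work.** Sharp runtime bounds are known for the sphere function [1] and for a quadratic function with two eigenvalues of equal multiplicity [9]. Linear convergence of ESs is known on wider classes of functions [2, 7].

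The upper bound in [11] requires $\mathrm{Tr}(H^2)/\mathrm{Tr}(H)^2<0.015$ and a target success probability above $0.212$. The sequel [12] treats strongly convex functions and gives the lower bound $\exp(-1/d)$, which does not involve the spectrum. A recent bound for smooth nonconvex functions [19] is proportional to $d$.

Beyer and Melkozerov [4] derived approximate linear equations for the squared coordinates of a self-adaptive ES on an ellipsoid. Whitelam [16] related the slowdown of elitist search to an effective rank of the Hessian and examined power-law spectra numerically. Yue et al. [18] proved trace-dependent bounds for finite-difference methods whose step size is set from the spectrum.

For stochastic gradient descent on least squares, learning curves are well understood through renewal equations and power-law conditions [3, 13, 17]. We borrow that viewpoint. Those analyses rely on the linearity of the update, which both selection and step-size adaptation destroy. To our knowledge, no two-sided learning curve has been proved for an ES on a general spectrum.

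**Contribution.** Let $H$ have eigenvalues $\lambda_i$, and let $m_{0,i}$ be the coordinates of the initial error in its eigenbasis. We prove that the success rule satisfies
$$
\mathbb E[f(m_t)]\asymp\sum_i\lambda_i\left(m_{0,i}^2+\frac{f(m_0)}{\mathrm{Tr}(H)}\right)\exp\left(-\Theta\left(\frac{\lambda_it}{\mathrm{Tr}(H)}\right)\right),
$$
and that the optimum over all step-size rules satisfies
$$
\inf\mathbb E[f(m_t)]\asymp\sum_i\lambda_i\left(m_{0,i}^2+\frac{\ell(t)^2}{t}\right)\exp\left(-\Theta\left(\frac{\lambda_it}{\mathrm{Tr}(H)}\right)\right).
$$
Corollary 14 gives the precise statements. The upper bounds hold for every $H$ and every target success probability below $1/2$. The lower bounds contain a factor $\chi\le1+\sqrt{\lambda_1/\lambda_2}$, which cannot be removed from the second law.

The two laws differ in the variance that accepted mutations leave in directions of low curvature. For the success rule, this variance is proportional to the decrease of $f$. The least possible amount is that of $t$ equal steps along the gradient flow.

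The main tool is an exact formula for the first two moments of each coordinate after selection. It holds in every dimension and for every step size.

**Organization.** Section 2 defines the algorithm and the problem. Section 3 analyzes a single iteration. Section 4 proves the upper bounds. Section 5 proves the lower bounds and derives the consequences. Section 6 discusses the limitations. Proofs of the lemmas are in Appendix A.

## 2 Formulation

### 2.1 Algorithm

Let $z_0,z_1,\dots$ be independent vectors with independent standard normal coordinates. The (1+1)-ES is
$$
m_{t+1}=m_t+\sigma_tz_t\,\mathbb I\{f(m_t+\sigma_tz_t)\le f(m_t)\}.
$$
Iteration $t$ is a *success* if the indicator equals one.

**Definition 1.** Let $\{\mathcal F_t\}$ be a filtration such that $z_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. A *step-size rule* is any positive adapted sequence $\{\sigma_t\}$. It may depend on $f$ in any way. The *success rule with cap* $\bar\sigma\in[\sigma_0,\infty]$ is
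$$
\sigma_{t+1}=\begin{cases}\min\{\alpha_\uparrow\sigma_t,\bar\sigma\}&\text{after a success},\\ \alpha_\downarrow\sigma_t&\text{otherwise}.\end{cases}
$$
The *success rule* is the case $\bar\sigma=\infty$, which is the algorithm of [11].

We fix $0<\alpha_\downarrow<1<\alpha_\uparrow$ with $\alpha_\uparrow\alpha_\downarrow>1$. Equivalently, the target success probability $\log(1/\alpha_\downarrow)/\log(\alpha_\uparrow/\alpha_\downarrow)$ is below $1/2$.

### 2.2 Learning Curve

For a function with minimum value zero, the *learning curve* of a rule is $t\mapsto\mathbb E[f(m_t)]$. For given $f$ and $m_0$, let $\mathrm{OPT}(t)$ be the infimum of $\mathbb E[f(m_t)]$ over all step-size rules. The rule in this infimum may depend on $t$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 3. Elsewhere they depend only on $\alpha_\uparrow$ and $\alpha_\downarrow$, unless stated otherwise.

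### 2.3 Problem

The algorithm is invariant under translations, rotations and strictly increasing transformations of $f$. Directions of zero curvature play no role. It therefore suffices to consider the following functions.

**Definition 2.** Let $2\le d\le\infty$ and $H=\mathrm{diag}(\lambda_i)$, with $U=\lambda_1\ge\lambda_2\ge\dots>0$ and $\mathrm{Tr}(H)=1$. The objective function is $f(x)=\frac12\sum_i\lambda_ix_i^2$, defined on the sequences for which this sum is finite. The initial point $m_0$ is nonzero.

Since $\mathbb E[f(z_t)]=1/2$, the algorithm is well defined for $d=\infty$. Almost surely, $m_t\ne0$ for all $t$.

The gradient flow from $m$ is $r\mapsto e^{-rH}m$, and the gradient along it is $\gamma_m(r)=He^{-rH}m$. Define
$$
F_m(t)=f(e^{-tH}m),\qquad \ell_m(t)=\int_0^t\|\gamma_m(r)\|\,dr,\qquad K(t)=\sum_i\lambda_ie^{-2\lambda_it}.
$$
We omit the subscript when $m=m_0$. Note that $F_m(t)=\int_t^\infty\|\gamma_m(r)\|^2dr$, that $\|Hm\|^2\le2f(m)$, and that $K\le1$. The Cauchy–Schwarz inequality and $\lambda_i\le 1$ give
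$$
\ell_m(t)^2\le t\,(f(m)-F_m(t)),\qquad e^{-2t}f(m)\le F_m(t).\tag{1}
$$

For $t\ge1$, define a reference step size $\rho_t$ by
$$
t\rho_t^2=\ell(t)^2/t+F(t).
$$
Then
$$
t\rho_t^2\le f(m_0)\le2t^2\rho_t^2.\tag{2}
$$
The first inequality is (1). The second follows from $f(m_0)-F(t)\le\|Hm_0\|\ell(t)\le f(m_0)/2+\ell(t)^2$.

The lower bounds involve
$$
\chi=1+\sqrt{U/\Lambda}\;e^{-c_0/U},\qquad \Lambda^2=\sum_{i\ge2}\lambda_i^2,
$$
where $c_0>0$ is an absolute constant fixed in the proof of Lemma 3. We always have $\chi\le1+\sqrt{\lambda_1/\lambda_2}$. Also, $\chi\le2$ whenever the effective dimension $\mathrm{Tr}(H)/U$ is at least $\log(\lambda_1/\lambda_2)/(2c_0)$.

## 3 Lemmas

Fix a state $(m,\sigma)$ with $m\ne0$. A prime marks a quantity after one iteration. Let $g=Hm$, and let $s=\sigma/\|g\|$ be the normalized step size, as in [11]. Define
$$
D=f(m)-f(m+\sigma z),\qquad p=\Pr[D\ge0],\qquad \tau=\frac{\sigma^2}{\mathbb E[D\mid D\ge0]}.
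$$
The improvement $D$ has no atoms, and $p>0$ because the law of $z$ has full support.

Let $\mathcal E_1,\mathcal E_2$ be standard exponential variables, independent of each other and of $z$. Set
$$
a_i=\Pr[D<\sigma^2\lambda_i\mathcal E_1\mid D\ge0],\qquad b_i=\Pr[D<\sigma^2\lambda_i(\mathcal E_1+\mathcal E_2)\mid D\ge0].
$$

The first lemma expresses the effect of selection on every coordinate through the single variable $D$. It is a weighted form of classical identities for noncentral chi-squared variables; see Bock [5].

**Lemma 1.** For every $i$,
$$
\mathbb E[m_i'\mid D\ge0]=(1-a_i)m_i,\qquad \mathbb E[m_i'^2\mid D\ge0]=(1-b_i)m_i^2+(1-a_i)\sigma^2.
$$

The next lemma shows that the single number $\tau$ controls all these coefficients. In the mean, a success acts like the proximal step $(I+\tau H)^{-1}$.

**Lemma 2.** The following hold.

(a) $c\lambda_i\tau\le a_i/(1-a_i)\le\lambda_i\tau$ and $1-(1-a_i)^2\le b_i\le2\lambda_i\tau$.

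(b) $\min\{1,s\}/24\le\tau\le C/p^2$.

(c) $1/2-\sqrt s\le p\le1/2$ and $cp^3\sigma^2\le\mathbb E[D^+]=p\sigma^2/\tau\le\sigma\|g\|$.

A large $\tau$ means a long proximal step. The following lemma shows that such a step must have a small success probability, so that no choice of $\sigma$ makes $p\tau$ exceed $C\chi$.

**Lemma 3.** Let $u^2=\sum_ia_i^2m_i^2/\sigma^2$ and $J=\#\{i:\lambda_i\tau\ge1\}$. Then
$$
p\,(1+\tau)(1+u^2+J)^2\le C\chi.
$$

We call $\nu=p\sigma^2/(1+\tau)$ the *injected variance* of the iteration.

**Corollary 4.** For every $i$,
$$
e^{-C\chi\lambda_i}m_i^2+\nu\ \le\ \mathbb E[m_i'^2]\ \le\ \big(1-c\,p\min\{1,s\}\lambda_i\big)m_i^2+\sigma^2.
$$

*Proof.* By Lemma 1, $\mathbb E[m_i'^2]=(1-pb_i)m_i^2+p(1-a_i)\sigma^2$. Lemmas 2 and 3 give $pb_i\le\min\{1/2,C\chi\lambda_i\}$ and $1-a_i\ge1/(1+\tau)$, which prove the lower bound. Lemma 2 also gives $b_i\ge a_i\ge c\min\{1,s\}\lambda_i$, which proves the upper bound. ∎

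The last lemma states that the remaining path cannot be shortened without injecting variance.

**Lemma 5.** For every $t>0$, we have $\ell_m(t)-\mathbb E[\ell_{m'}(t)]\le C\sqrt{\chi\nu}$.

## 4 Upper Learning Curve Bound

This section concerns the success rule with cap $\bar\sigma\le\infty$. We first show that a constant fraction of the iterations have a suitable step size. We then bound the progress in terms of the number of these iterations.

### 4.1 Potential Functions

We divide the states according to the step size, following the approach of [11]. The constants $\underline p\le1/4$ and $\underline s\le1/16$ are chosen sufficiently small, in this order.

**Definition 3.** An iteration is *small* if $s<\underline s$, *large* if $p<\underline p$, and *good* otherwise. A small iteration is *blocked* if $\alpha_\uparrow\sigma>\bar\sigma$. Let $N_t$ and $N_t^{\rm b}$ be the numbers of good and blocked iterations among the first $t$. Let $T_n=\inf\{t:N_t=n\}$.

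We use three potential functions:
$$
B=M_1f(m)+M_2\sigma^2,\qquad V=(s/s_*)^\epsilon+(s_*/s)^\epsilon,
$$
$$
\Xi=\int_0^\infty\left(\sqrt{\|\gamma_m(r)\|^2+\Gamma^2}-\Gamma\right)dr,\qquad\Gamma=\bar\sigma/\underline s.
$$
The constants $M_1,M_2,s_*,\epsilon$ are chosen in the appendix. The function $B$ bounds the variance of all future mutations. The function $V$, whose form is taken from Auger and Hansen [2], controls the return to good states. The function $\Xi$ is a smoothed path length. It is used only when $\bar\sigma<\infty$, to count blocked iterations.

### 4.2 Expected Potential Decrease

**Lemma 6.** In every state, $\mathbb E[B']\le B-\sigma^2$. In a good state, $B\le Cf(m)$.

**Lemma 7.** There is a constant $c_1>0$, independent of $\underline s$ once $\underline s$ is small enough, such that
$$
\Pr[N_t+N_t^{\rm b}<c_1t]\le C(s_0+1/s_0)e^{-ct},\qquad s_0=\sigma_0/\|Hm_0\|.
$$

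**Lemma 8.** There is a constant $C_1\ge1$ such that, if $t\ge1$ and $C_1\rho_t\le\bar\sigma<\infty$, then
$$
f(m_0)\Pr[N_t^{\rm b}>c_1t/2]\le C\big(F(ct)+t\bar\sigma^2K(ct)\big).
$$

Progress in one direction injects variance into all the others. The next lemma bounds this feedback. We write $\lambda$ for the vector of eigenvalues.

**Lemma 9.** Let $\beta,\theta\in(0,1)$ and $A=I-\beta H+\beta\theta\lambda\lambda^{\mathrm T}$. With constants depending only on $\beta$ and $\theta$,
$$
(A^n\lambda)_i\le C\lambda_i\big(e^{-2c\lambda_in}+K(cn)\big)\quad\text{for all }i\text{ and }n.
$$

**Proposition 10.** For every initial state and every $n\ge0$,
$$
\mathbb E\big[f(m_{T_n})\,\mathbb I\{T_n<\infty\}\big]\le C\big(F(cn)+(f(m_0)+\sigma_0^2)K(cn)\big).
$$

*Proof.* Let $v_i=m_i^2+B$. By Corollary 4 and Lemma 6, there is a constant $\beta\in(0,1)$ such that
$$
\mathbb E[v_i']\le v_i-\beta\lambda_im_i^2\,\mathbb I\{\text{good}\}.
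$$
We have $\langle\lambda,v\rangle=2f(m)+B$. In a good state, Lemma 6 therefore gives $B\le\theta\langle\lambda,v\rangle$ for a constant $\theta<1$. Substituting $m_i^2=v_i-B$, we obtain $\mathbb E[v']\le Av$ coordinatewise in good states. In all other states, $\mathbb E[v']\le v$.

The matrix $A$ is symmetric with nonnegative entries. Hence $\langle A^{n-N_k}\lambda,v_k\rangle$, stopped at $k=T_n$, is a nonnegative supermartingale. Its value at $T_n$ is at least $2f(m_{T_n})$. By Lemma 9, its initial value is at most $C(F(cn)+(f(m_0)+B_0)K(cn))$. ∎

### 4.3 Main Theorem

**Theorem 11 (Upper learning curve bound).** For every $H$, $m_0$, $\sigma_0$ and $t\ge1$,
$$
\mathbb E[f(m_t)]\le C\Big(F(ct)+\Sigma\,K(ct)+(s_0+1/s_0)e^{-ct}f(m_0)\Big)\tag{3}
$$
holds in each of the following cases:

(i) for the success rule, with $\Sigma=f(m_0)+\sigma_0^2$;

(ii) for the success rule with a finite cap $\bar\sigma\ge C_1\rho_t$, with $\Sigma=t\bar\sigma^2$.

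*Proof.* Shifting the argument of $F$ or $K$ by at most one changes its value by a factor of at most $e^2$. Rounding therefore affects only the constants.

(i) No iteration is blocked. Let $n=\lfloor c_1t\rfloor$. If $N_t\ge n$, then $f(m_t)\le f(m_{T_n})$. Otherwise we use $f(m_t)\le f(m_0)$. Proposition 10 and Lemma 7 give (3).

(ii) Let $n=\lfloor c_1t/4\rfloor$. By Lemmas 7 and 8, the event $N_t<2n$ contributes at most the right-hand side of (3).

By Corollary 4, the process $(1-\beta\lambda_i)^{n-N_k}m_{k,i}^2-k\bar\sigma^2$, stopped at $\min\{T_n,t\}$, is a supermartingale. Thus
$$
\mathbb E\big[m_{T_n,i}^2\,\mathbb I\{T_n\le t\}\big]\le e^{-\beta\lambda_in}m_{0,i}^2+t\bar\sigma^2.\tag{4}
$$
Applying Proposition 10 to the process restarted at $T_n$ gives
$$
\mathbb E\big[f(m_t)\mathbb I\{N_t\ge2n\}\big]\le C\,\mathbb E\Big[\big(F_{m_{T_n}}(cn)+(f(m_{T_n})+\bar\sigma^2)K(cn)\big)\mathbb I\{T_n\le t\}\Big].
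$$
Both $F_m$ and $f(m)$ are linear in the squares $m_i^2$. By (4) and $K\le1$, the right-hand side is at most $C(F(cn)+F(\beta n/2)+t\bar\sigma^2K(cn))$. ∎

By (1), the last term in (3) is absorbed by the first once $t\ge C|\log s_0|$. This is the time needed to correct the initial step size.

For finite $d$, we have $F(t)\le e^{-2Lt}f(m_0)$ and $K(t)\le e^{-2Lt}$. Markov's inequality and the Borel–Cantelli lemma then recover the almost sure rate $\exp(-\Omega(L/\mathrm{Tr}(H)))$ of [11]. The rate now holds without a condition on $H$, and it covers the 1/5-success rule.

## 5 Lower Learning Curve Bound

Let $\mathcal V_t=\sum_{k<t}\mathbb E[\nu_k]$ be the total injected variance. The success rule cannot decrease $f$ without injecting a proportional amount.

**Lemma 12.** For the success rule with any $\sigma_0$, we have $\mathcal V_t+\mathbb E[f(m_t)]\ge cf(m_0)$ for all $t$.

**Theorem 13 (Lower learning curve bound).** For every $H$, $m_0$ and $t\ge1$,
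$$
\mathbb E[f(m_t)]\ge c\big(F(C\chi t)+\Sigma\,K(C\chi t)\big)
$$
holds in each of the following cases:

(i) for the success rule with any $\sigma_0$, with $\Sigma=f(m_0)$;

(ii) for every step-size rule, with $\Sigma=\ell(t)^2/(\chi t)+\mathbb E[\nu_0]$.

*Proof.* Iterating Corollary 4 gives $\mathbb E[m_{t,i}^2]\ge e^{-C\chi\lambda_it}(m_{0,i}^2+\mathcal V_t)$ for every rule. We multiply by $\lambda_i$ and sum over $i$. Since $K\le1$, it follows that
$$
3\,\mathbb E[f(m_t)]\ge F(C\chi t)+\big(\mathcal V_t+\mathbb E[f(m_t)]\big)K(C\chi t).
$$
Lemma 12 now proves (i).

For (ii), we sum Lemma 5 over the first $t$ iterations and use (1) and the Cauchy–Schwarz inequality:
$$
\ell(t)\le\mathbb E[\ell_{m_t}(t)]+C\sum_{k<t}\mathbb E\big[\sqrt{\chi\nu_k}\big]\le\sqrt{t\,\mathbb E[f(m_t)]}+C\sqrt{\chi t\,\mathcal V_t}.
$$
Hence $\mathcal V_t+\mathbb E[f(m_t)]\ge c\,\ell(t)^2/(\chi t)$. Also, $\mathcal V_t\ge\mathbb E[\nu_0]$. ∎

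Combining the two theorems yields the laws stated in the introduction.

**Corollary 14.** (i) Suppose that $\sigma_0^2\le2f(m_0)$ and $t\ge C|\log s_0|$. Then the success rule satisfies
$$
c\big(F(C\chi t)+f(m_0)K(C\chi t)\big)\le\mathbb E[f(m_t)]\le C\big(F(ct)+f(m_0)K(ct)\big).
$$

(ii) For every $t\ge1$,
$$
c\left(F(C\chi t)+\frac{\ell(t)^2}{\chi t}K(C\chi t)\right)\le\mathrm{OPT}(t)\le C\left(F(ct)+\frac{\ell(t)^2}{t}K(ct)\right).
$$
The upper bound is attained by the capped success rule with $\sigma_0=\bar\sigma=C_1\rho_t$.

(iii) If $\|m_0\|\le r_0$, the capped success rule with $\sigma_0=\bar\sigma=2C_1r_0\sqrt{\log(1+t)}/t$ satisfies
$$
\mathbb E[f(m_t)]\le Cr_0^2\log(1+t)/t\quad\text{for every }H.
$$

*Proof.* Part (i) and the lower bound in (ii) follow directly from Theorems 11 and 13.

For (iii), we have $F(t)\le r_0^2/(4t)$. By the Cauchy–Schwarz inequality (compare [8]),
$$
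\ell(t)^2\le\log(1+t)\int_0^\infty(1+r)\|\gamma(r)\|^2dr\le r_0^2\log(1+t).
$$
Hence $\bar\sigma\ge C_1\rho_t$ in both (ii) and (iii). It remains to absorb the last term of (3).

If $F(t)\ge f(m_0)/2$, both upper bounds follow from $f(m_t)\le f(m_0)$. Otherwise $t\|Hm_0\|^2\ge f(m_0)/2$. We may also assume that $t\bar\sigma^2\le C_1^2f(m_0)$. This holds in (ii) by (2), and (iii) is immediate if it fails. Then $s_0\le C$, while (2) gives $s_0\ge1/(2t)$. The last term of (3) is thus at most $Cte^{-ct}f(m_0)$, which is absorbed by the first term because of (1). ∎

We remark on the consequences.

*From a random start, the success rule is optimal.* Let $m_0$ have independent standard normal coordinates, and let $\sigma_0=\|Hm_0\|$. Averaging over $m_0$ gives $\mathbb E[F(t)]=K(t)/2$ and $\mathbb E[f(m_0)]=1/2$. The success rule therefore achieves $CK(ct)$, and no rule achieves less than $cK(C\chi t)$.

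*From a fixed start, it can lose a factor of order $d$.* Let $d=n+2$ with $n\ge2$, and let
$$
H=\mathrm{diag}\left(\tfrac14,\tfrac14,\tfrac1{2n},\dots,\tfrac1{2n}\right),\qquad m_0=(1,0,\dots,0).
$$
Here $\chi\le2$, $\ell\le1$ and $K(t)\ge e^{-t/n}/2$. For every $\sigma_0$, the success rule has $\mathbb E[f(m_t)]\ge c$ for all $t\le d$. The capped rule achieves $C/t$. Reaching a fixed small accuracy thus takes $\Omega(d)$ iterations without the cap and $O(1)$ iterations with it.

Finally, we consider the usual power-law conditions. The constants in the next statement may depend on the instance and on $\sigma_0$. Its proof is in Appendix A.10.

**Corollary 15.** Let $d=\infty$ and $\lambda_i\asymp i^{-\xi}$ with $\xi>1$. Suppose that $\sum_{\lambda_i\le x}\lambda_im_{0,i}^2\asymp x^\zeta$ as $x\to0$, with $\zeta>0$. Put $\kappa=\min\{\zeta,1-1/\xi\}$. Then the following hold.

(i) The success rule has $\mathbb E[f(m_t)]\asymp t^{-\kappa}$, and $\log f(m_t)/\log t\to-\kappa$ almost surely.

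(ii) Every fixed step-size rule has $\liminf_{t\to\infty}t^\kappa\,\mathbb E[f(m_t)]>0$.

(iii) $\mathrm{OPT}(t)\asymp t^{-\min\{\zeta,\,2-1/\xi\}}$.

The exponent of the success rule stays below one however large $\zeta$ is. No rule chosen independently of the budget has a better exponent, but a rule that knows the budget can gain a full power of $t$. The exponent in (iii) equals that of stochastic gradient descent on noiseless least squares under the corresponding conditions; see [17].

## 6 Discussion

**Conclusion.** The rate $L/\mathrm{Tr}(H)$ of [11] belongs to the slowest term of a sum over the whole spectrum. This sum describes the (1+1)-ES at every budget and remains meaningful when $L=0$. It consists of the gradient flow and of the variance injected by accepted mutations. The success rule is optimal for the first part, but not always for the second. A cap on the step size makes it optimal for both.

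**Discussion.** The factor $\chi$ is necessary in Theorem 13(ii). Let $d=2$ and let $L=\lambda_2$ be small, so that $\chi\asymp L^{-1/2}$. Consider the rule $\sigma=\sqrt{f(m)/L}$. The ellipse $\{f\le f(m)/2\}$ has area at least $\pi\sqrt L\sigma^2$ and lies within distance $3\sigma$ of $m$. It is therefore hit with probability at least $c\sqrt L$. This gives $\mathbb E[f(m_t)]\le e^{-c\chi Lt}f(m_0)$, which matches the exponent in the theorem. We have not determined whether $\chi$ can be removed from Theorem 13(i).

The analysis has three further limitations.

- The constants depend on $\alpha_\uparrow$ and $\alpha_\downarrow$. Unlike [11], we do not cover factors that tend to one with the dimension.
- Apart from Corollary 15(i), the lower bounds concern expectations.
- The optimal cap depends on the instance through $\rho_t$. The cap in Corollary 14(iii) requires only the budget and a bound on the initial distance.

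**Future Work.** One question is whether a comparison-based rule can attain $\mathrm{OPT}(t)$ when it is given only the budget. The success rule with a small $\sigma_0$ and very slow adaptation is a natural candidate. Another is the effect of populations, since the proof of Lemma 1 applies to any selection based on objective values.

## A Proof

### A.1 Proof of Lemma 1

Let $x=m+\sigma z$ and $q\ge0$. Reweighting the law $\mathcal N(m_i,\sigma^2)$ of $x_i$ by $e^{-q\lambda_ix_i^2/2}$ gives $\mathcal N(\eta m_i,\eta\sigma^2)$, where
$$
\eta=\frac1{1+q\sigma^2\lambda_i}=\mathbb E\big[e^{-q\sigma^2\lambda_i\mathcal E_1}\big].
$$
Since the coordinates are independent,
$$
\mathbb E[x_ie^{-qf(x)}]=\eta m_i\,\mathbb E[e^{-qf(x)}],\qquad\mathbb E[x_i^2e^{-qf(x)}]=(\eta^2m_i^2+\eta\sigma^2)\,\mathbb E[e^{-qf(x)}].
$$
Each side is the Laplace transform of a finite signed measure on $[0,\infty)$. Each factor $\eta$ corresponds to adding an independent copy of $\sigma^2\lambda_i\mathcal E_1$ to $f(x)$. By uniqueness of Laplace transforms, the measures agree. Evaluating them on $[0,f(m)]$ gives
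$$
\mathbb E[x_i\mathbb I\{D\ge0\}]=p(1-a_i)m_i,\qquad\mathbb E[x_i^2\mathbb I\{D\ge0\}]=p(1-b_i)m_i^2+p(1-a_i)\sigma^2.
$$
Dividing by $p$ completes the proof. ∎

### A.2 Proof of Lemma 2

We may assume that $d<\infty$. For $d=\infty$, keep the first $n$ coordinates and rescale to unit trace. As $n\to\infty$, the improvement converges to $D$ in $L^2$. Since $D$ has no atoms and $p>0$, all quantities in the lemma converge.

We use two published results.

- Marginals of log-concave functions are log-concave (Prékopa [14]).
- If $\mu$ is a log-concave probability measure on $\mathbb R^d$ and $Q$ is a polynomial of degree at most two, then $\mu(|Q|\le y)\le C\big(y/\int|Q|\,d\mu\big)^{1/2}$ for all $y>0$, with $C$ absolute (Carbery and Wright [6, Theorem 8]).

The function $D=-\sigma\langle g,z\rangle-\frac{\sigma^2}2\langle z,Hz\rangle$ is concave in $z$. Hence $G(y)=\Pr[D\ge y]$ is log-concave. A success requires $\langle g,z\rangle\le0$, so $p\le1/2$.

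For $y\ge0$, put $S(y)=G(y)/p$. Let $\bar D=\int_0^\infty S=\sigma^2/\tau$ and $\vartheta=\sigma^2\lambda_i$, so that $\vartheta/\bar D=\lambda_i\tau$. Then
$$
1-a_i=\mathbb E[S(\vartheta\mathcal E_1)],\qquad1-b_i=\mathbb E[S(\vartheta\mathcal E_1+\vartheta\mathcal E_2)].
$$

(a) Log-concavity and $S(0)=1$ imply $S(x+y)\le S(x)S(y)$. This gives $1-b_i\le(1-a_i)^2$. Integrating the same inequality over $y\ge0$ gives
$$
\bar D\,(1-S(x))\le\int_0^xS\le x.
$$
Taking $x=\vartheta(\mathcal E_1+\mathcal E_2)$ and expectations yields $b_i\le2\lambda_i\tau$. Taking $x=\vartheta\mathcal E_1$ yields
$$
\bar Da_i\le\int_0^\infty S(y)e^{-y/\vartheta}dy=\vartheta(1-a_i),
$$
which is the upper bound on $a_i/(1-a_i)$.

For the lower bound, let $y_0<y_1$ be the least positive numbers with $G(-y_0)=3p/2$ and $G(-y_1)=7p/4$. They exist because $p\le1/2$ and $G$ is continuous. By log-concavity,
$$
S(y)\le(2/3)^{y/y_0}\le e^{-y/(3y_0)}.\tag{5}
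$$
The law of $z$ conditioned on the convex set $\{D\ge-y_1\}$ is log-concave. Under this law, the mean of $|D|$ is at least $y_0/7$. By Markov's inequality, the event $0\le D\le2\bar D$ has probability at least $2/7$ under it. The Carbery–Wright inequality therefore gives $\bar D\ge cy_0$. By (5), $S(y)\le e^{-cy/\bar D}$, and so $1-a_i\le1/(1+c\lambda_i\tau)$.

(b) Markov's inequality gives $G(-4\mathbb E|D|)\ge3/4\ge3p/2$, so $y_0\le4\mathbb E|D|$. By (5),
$$
\bar D\le3y_0\le12(\sigma\|g\|+\sigma^2).
$$
This is the lower bound on $\tau$.

For the upper bound, apply the Carbery–Wright inequality to the unconditioned law. We have $\mathbb E|D|\ge\sigma^2/2$ and $\Pr[0\le D\le2\bar D]\ge p/2$. Hence $\bar D\ge cp^2\sigma^2$.

(c) The bounds on $\mathbb E[D^+]=p\bar D$ follow from (b) and from $D\le-\sigma\langle g,z\rangle$. A success occurs if $-\langle g,z\rangle/\|g\|\ge\sqrt s$ and $\langle z,Hz\rangle\le2/\sqrt s$. The first event has probability at least $1/2-\sqrt s/2$. The second fails with probability at most $\sqrt s/2$. ∎

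### A.3 Proof of Lemma 3

By Lemmas 1 and 2(a), conditionally on success, $z_i$ has mean $-a_im_i/\sigma$ and variance
$$
v_i=1-a_i+\frac{m_i^2}{\sigma^2}\big(1-b_i-(1-a_i)^2\big)\le\frac1{1+c\lambda_i\tau}.
$$
The conditional law of $z$ has relative entropy $\log(1/p)$ with respect to the Gaussian law. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. For a given mean and variance, each of these is minimized by a normal law. Thus
$$
2\log(1/p)\ge u^2+\sum_i\psi(v_i),\qquad\psi(v)=v-1-\log v.
$$

The function $\psi$ decreases on $(0,1]$, and $\psi(1/(1+x))\ge\frac12\log(1+x^2/9)$ for $x\ge0$. Indeed, the difference vanishes at $0$, increases on $[0,4]$, and then decreases to $\log3-1>0$. Therefore
$$
p\le e^{-u^2/2}\prod_i(1+2c'\lambda_i^2\tau^2)^{-1/4}
$$
for an absolute constant $c'>0$.

If $\lambda_i\tau\ge1$, the ratio of $1+2c'\lambda_i^2\tau^2$ to $1+c'\lambda_i^2\tau^2$ is at least a constant greater than one. Also, $\prod_i(1+c'\lambda_i^2\tau^2)\ge c'^2U^2\Lambda^2\tau^4$. With $R=u^2+J$, we obtain
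$$
p\le e^{-cR}\min\left\{1,\frac{C}{\tau\sqrt{U\Lambda}}\right\}.\tag{6}
$$

We next bound $R$ from below. Since $f(m')\le f(m)$, Lemma 1 gives
$$
\sigma^2\sum_i\lambda_i(1-a_i)\le\sum_i\lambda_ib_im_i^2.
$$
If $\lambda_i\tau<1$, then $1-a_i\ge1/2$. The left-hand side is therefore at least $\sigma^2(1-JU)/2$. Lemma 2(a) and $b_i\le1$ give $\lambda_ib_i\le Ca_i^2\max\{\lambda_i,1/\tau\}$. Hence $1\le JU+Cu^2\max\{U,1/\tau\}$, and so
$$
R\ge c\min\{1/U,\tau\}.\tag{7}
$$

If $\tau\le1/U$, then (6) and (7) give $p(1+\tau)(1+R)^2\le C(1+R)^3e^{-cR}\le C$.

If $\tau>1/U$, then $\tau>1$ and $1/U\le CR$. In this case
$$
p(1+\tau)(1+R)^2\le C\sqrt{U/\Lambda}\,(1+R)^3e^{-cR}\le C\sqrt{U/\Lambda}\,e^{-c_0/U}
$$
for a small absolute constant $c_0$. ∎

### A.4 Proof of Lemma 5

Write $\gamma=\gamma_m(r)$. By Lemma 1, $\mathbb E[m_i']=(1-pa_i)m_i$. Therefore
$$
\mathbb E\|\gamma_{m'}(r)\|\ge\frac{\mathbb E\langle\gamma_{m'}(r),\gamma\rangle}{\|\gamma\|}=\|\gamma\|-p\sum_i\frac{a_i\gamma_i^2}{\|\gamma\|}.
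$$
We integrate the last sum over $r$, in two parts.

For the $J$ indices with $\lambda_i\tau\ge1$, use $\gamma_i^2/\|\gamma\|\le|\gamma_i|$ and $\int_0^\infty|\gamma_i|\,dr=|m_i|$. These indices contribute at most $\sum a_i|m_i|\le\sigma u\sqrt J$.

Let $\tilde\gamma$ be the restriction of $\gamma$ to the other indices, which we may assume to be nonzero. For these indices, $c\lambda_i\tau\le a_i\le\lambda_i\tau$. Their part of the sum is at most
$$
\tau\sum_i\frac{\lambda_i\tilde\gamma_i^2}{\|\tilde\gamma\|}=-\tau\frac d{dr}\|\tilde\gamma\|.
$$
Its integral is at most $\tau\|\tilde\gamma(0)\|\le C\sigma u$.

Thus $\ell_m(t)-\mathbb E[\ell_{m'}(t)]\le Cp\sigma(1+u^2+J)$. Since $p^2\sigma^2=\nu p(1+\tau)$, Lemma 3 completes the proof. ∎

### A.5 Proof of Lemma 6

Let $M_2=2/(1-\alpha_\downarrow^2)$, and require $\underline p\,\alpha_\uparrow^2\le1/M_2$.

If $p<\underline p$, then $\mathbb E[\sigma'^2]\le(\alpha_\downarrow^2+p\alpha_\uparrow^2)\sigma^2\le(1-1/M_2)\sigma^2$. The first claim follows because $f$ does not increase.

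If $p\ge\underline p$, Lemma 2(c) gives
$$
\mathbb E[B']-B\le(-cM_1\underline p^3+M_2\alpha_\uparrow^2)\sigma^2\le-\sigma^2
$$
for a sufficiently large $M_1$. It also gives $s\le C/\underline p^3$, so $\sigma^2\le C\|g\|^2\le Cf(m)$. ∎

### A.6 Proof of Lemma 7

Because $\alpha_\uparrow\alpha_\downarrow>1$, we can fix $\epsilon\in(0,1/4]$ with $\alpha_\uparrow^{-\epsilon}+\alpha_\downarrow^{-\epsilon}<2$.

Let $\varrho=\|g+\sigma Hz\|/\|g\|$. Then $\varrho\le1+s\|Hz\|$, and $\mathbb E\|Hz\|^2\le1$. Projecting onto $g$ gives $\varrho\ge|1+X|$ for a centered normal variable $X$. The density of $X$ on $[-3/2,-1/2]$ is bounded uniformly in its variance, so $\mathbb E[\varrho^{-1/2}]\le C$.

We always have $\alpha_\downarrow\le\sigma'/\sigma\le\alpha_\uparrow$. Using the Cauchy–Schwarz inequality on the success event for the first bound, we obtain in every state
$$
\mathbb E[s'^{\epsilon}]\le(\alpha_\downarrow^\epsilon+C\sqrt p)\,s^\epsilon,\qquad\mathbb E[s'^{-\epsilon}]\le C(s^{-\epsilon}+1).\tag{8}
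$$
If $\alpha_\uparrow\sigma\le\bar\sigma$, we also have
$$
\mathbb E[s'^{-\epsilon}]\le\big(p\alpha_\uparrow^{-\epsilon}+(1-p)\alpha_\downarrow^{-\epsilon}+s\big)s^{-\epsilon}.\tag{9}
$$

*Large iterations.* Choose $\underline p$ so that the first factor in (8) is at most $1-c$. By Lemma 2(c), $s>1/16$. Hence $\mathbb E[V']\le(1-c)(s/s_*)^\epsilon+Cs_*^\epsilon$. This is at most $(1-c/2)V$ for a sufficiently small $s_*\le1$, which we now fix.

*Small iterations that are not blocked.* By Lemma 2(c), the factor in (9) is at most $1-c$ when $s$ is small enough. Hence $\mathbb E[V']\le(1-c)(s_*/s)^\epsilon+C(s/s_*)^\epsilon$. This is at most $(1-c/2)V$ for every sufficiently small $\underline s$.

Thus $\mathbb E[V']\le e^{-c_2}V$ unless the iteration is good or blocked. By (8), $\mathbb E[V']\le e^{C_2}V$ always. Neither constant depends on $\underline s$. It follows that
$$
V_t\exp\big(c_2t-(c_2+C_2)(N_t+N_t^{\rm b})\big)
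$$
is a supermartingale. We have $V_t\ge1$ and $V_0\le C(s_0+1/s_0)$. Markov's inequality proves the lemma with $c_1=c_2/(2c_2+2C_2)$. ∎

### A.7 Proof of Lemma 8

*Drift.* Let $h(y)=\sqrt{y+\Gamma^2}-\Gamma$ and $\gamma=\gamma_m(r)$. Define
$$
w_i=\int_0^\infty\lambda_i^2e^{-2\lambda_ir}h'(\|\gamma\|^2)\,dr\le\frac{\lambda_i}{4\Gamma},\qquad\Delta=\sum_iw_i(m_i'^2-m_i^2).
$$
Concavity of $h$ gives $\Xi'-\Xi\le\Delta$. Moreover,
$$
2\sum_i\lambda_iw_im_i^2=-\int_0^\infty\frac d{dr}h(\|\gamma\|^2)\,dr=h(\|g\|^2).
$$
In a blocked iteration, $p\ge1/4$ and $\|g\|>\Gamma/\alpha_\uparrow$. The latter implies $h(\|g\|^2)\ge\|g\|/(3\alpha_\uparrow)$. Since $s\|g\|=\sigma>\bar\sigma/\alpha_\uparrow$ in such an iteration, Corollary 4 gives, in every state,
$$
\mathbb E[\Delta]\le-c_3\bar\sigma\,\mathbb I\{\text{blocked}\}+\underline s\,\bar\sigma,
$$
where $c_3$ does not depend on $\underline s$.

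Fix $\underline s\le c_1c_3/6$, small enough for Lemma 7, and set $C_1=2/\underline s$. Since $h(y)\le\min\{\sqrt y,y/(2\Gamma)\}$,
$$
\Xi_0\le\ell(t)+F(t)/(2\Gamma)\le\underline s\,t\bar\sigma.
$$
Let $\mathcal M=\sum_{k<t}(\Delta_k-\mathbb E[\Delta_k\mid\mathcal F_k])/\bar\sigma$. From $\Xi_t\ge0$ we obtain $c_3N_t^{\rm b}\le2\underline st+\mathcal M$. Hence $N_t^{\rm b}>c_1t/2$ implies $\mathcal M>\underline st$.

*Concentration.* Let $\lambda_*$ be the least eigenvalue that is at least $t^{-2}$, or $1$ if there is none. We have
$$
w_i|m_i|\le\int_0^\infty\lambda_ie^{-\lambda_ir}\frac{|\gamma_i|}{\|\gamma\|}\,dr.
$$
Jensen's inequality and $\sum_i\gamma_i^2/\|\gamma\|^2=1$ give
$$
\sum_{\lambda_i\ge t^{-2}}w_i^2m_i^2\le\int_0^\infty\sup_{\lambda_*\le x\le1}xe^{-xr}\,dr\le2+\log(1/\lambda_*).
$$
By (2), the other indices contribute at most $t^{-2}f(m_0)/\Gamma^2\le2$. Thus $\sum_iw_i^2m_i^2\le W:=4+\log(1/\lambda_*)$ throughout the run.

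Now
$$
|\Delta|/\bar\sigma\le2\Big|\sum_iw_im_iz_i\Big|+\langle z,Hz\rangle.
$$
The first term is the absolute value of a normal variable of variance at most $4W$. The second is a convex combination of squared standard normal variables. Each increment $X$ of $\mathcal M$ therefore satisfies $\mathbb E[e^{qX}\mid\mathcal F_k]\le e^{Cq^2W}$ for $0\le q\le c/\sqrt W$. Taking $q$ to be a small multiple of $\underline s/W$ gives
$$
\Pr[\mathcal M>\underline st]\le e^{-ct/W}.
$$

If no eigenvalue is at least $t^{-2}$, then $W=4$ and (1) proves the lemma. Otherwise, $1/W\ge c\lambda_*+c/\log(et)$. After decreasing $c$, we obtain
$$
e^{-ct/W}\le Ct^{-3}e^{-2c'\lambda_*t}\le CK(c't)/t
$$
for a constant $c'>0$, where we used $\lambda_*\ge t^{-2}$. Finally, $f(m_0)/t\le2t\bar\sigma^2$ by (2). ∎

### A.8 Proof of Lemma 9

Consider a Markov chain on the indices, started from the distribution $\lambda$. In state $j$, it jumps with probability $\beta\lambda_j$. At a jump it is killed with probability $1-\theta$, and otherwise it draws a new state from $\lambda$. Its transition matrix is $A$, so $(A^n\lambda)_i$ is the probability that it is alive and in state $i$ at time $n$.

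Condition on the successive draws $j_0,\dots,j_k$, and let $x=\min_{l\le k}\lambda_{j_l}$. The probability of being alive at time $n$ after exactly $k$ jumps is at most
$$
\theta^k\Pr[\mathrm{Bin}(n,\beta x)\le k]\le\theta^{k/2}\,\mathbb E\big[\theta^{\mathrm{Bin}(n,\beta x)/2}\big]\le\theta^{k/2}\sum_{l=0}^ke^{-2c\lambda_{j_l}n},
$$
where $2c=\beta(1-\sqrt\theta)$. Averaging over the draws with $j_k=i$ and summing over $k$ gives
$$
(A^n\lambda)_i\le\lambda_i\sum_{k\ge0}\theta^{k/2}\big(e^{-2c\lambda_in}+kK(cn)\big).
$$
The series converges, which proves the lemma. ∎

### A.9 Proof of Lemma 12

Let $Z=\sigma\|g\|\,\mathbb I\{s\le1/16\}$. Then $0\le Z\le f(m)$.

With probability at least $1-s$, we have $s\|Hz\|\le\sqrt s$, and hence $\|g'\|\ge(1-\sqrt s)\|g\|$. For small $s$, this event implies $s'\le1/16$ and $Z'/Z\ge(1-\sqrt s)\sigma'/\sigma$.

By Lemma 2(c), $\mathbb E[\sigma'/\sigma]$ tends uniformly to $(\alpha_\uparrow+\alpha_\downarrow)/2>1$ as $s\to0$. There are therefore constants $\delta,c_4>0$ such that $\mathbb E[Z']-Z\ge c_4\sigma\|g\|$ whenever $s<\delta$. Since $\mathbb E[D^+]\le\sigma\|g\|$, the potential $f(m)+Z/c_4$ has nonnegative drift in these states.

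Suppose that $s\ge\delta$. Then $\tau\ge c$, so $\mathbb E[D^+]=\nu(1+\tau)/\tau\le C\nu$. If also $Z>0$, then $p\ge1/4$ and $\tau\le C$, so $Z=\sigma^2/s\le C\nu$.

The drift of the potential is thus at least $-C\nu$ in every state. Summing over the iterations gives
$$
f(m_0)\le(1+1/c_4)\,\mathbb E[f(m_t)]+C\mathcal V_t.
$$
This proves the lemma. ∎

### A.10 Proof of Corollary 15

The assumptions give $F(t)\asymp t^{-\zeta}$ and $K(t)\asymp\sum_{\lambda_i\le1/t}\lambda_i\asymp t^{-(1-1/\xi)}$. The expectation bound in (i) follows from Theorems 11 and 13. Part (ii) follows from Theorem 13(ii), since $\mathbb E[\nu_0]>0$.

For (iii), monotonicity of $\|\gamma\|$ gives $\|\gamma(r)\|^2\le2F(r/2)/r=O(r^{-\zeta-1})$. If $\zeta>1$, then $\ell(t)\asymp1$. If $\zeta\le1$, then $\ell(t)^2/t=O(t^{-\zeta}\log^2t)$, so $\ell(t)^2K(t)/t=O(t^{-\zeta})$. Corollary 14(ii) now gives (iii).

It remains to prove the almost sure limit. Since $f(m_t)$ is nonincreasing, it suffices to let $t$ range over the powers of two. Markov's inequality and the Borel–Cantelli lemma give $f(m_t)\le t^{-\kappa}\log^2t$ eventually. The lower bound takes two steps.

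*The first success.* Let $Y_t(x)=\sum_{\lambda_i\le1/t}\lambda_ix_i^2$. For a fixed $\sigma$, the variable $Y_t(m_0+\sigma z)$ has mean $\mu_t\asymp t^{-\kappa}$ and variance at most $4\sigma^2\mu_t/t$. Since $\kappa<1$, Chebyshev's inequality and the Borel–Cantelli lemma show that it eventually exceeds $\mu_t/2$.

A first success occurs almost surely, by Lemma 2(c). It produces one of the countably many points $m_0+\sigma_0\alpha_\downarrow^kz_k$. We restart the process there. We may thus assume that $Y:=Y_t(m_0)\ge ct^{-\kappa}$ for all large powers of two $t$.

*Persistence.* Fix such a $t$, and let $\Pi_{k,i}=\prod_{j<k}(1-p_ja_{j,i})$. By Lemmas 2 and 3, $\Pi_{k,i}\ge e^{-C\chi}$ for $k\le t$ and $\lambda_i\le1/t$. By Lemma 1,
$$
X_k=\sum_{\lambda_i\le1/t}\frac{\lambda_im_{0,i}m_{k,i}}{\Pi_{k,i}},\qquad 0\le k\le t,
$$
is a martingale with $X_0=Y$.

Since $m_{k+1}-m_k$ is either $\sigma_kz_k$ or zero, the conditional variance of $X_{k+1}$ is at most
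$$
C\sigma_k^2\sum_{\lambda_i\le1/t}\lambda_i^2m_{0,i}^2\le C\sigma_k^2Y/t.
$$
Lemma 6 gives $\sum_k\mathbb E[\sigma_k^2]\le B_0$. Therefore
$$
\Pr[X_t<Y/2]\le\frac{CB_0}{tY}=O(t^{\kappa-1}),
$$
which is summable over the powers of two. Finally, $X_t\le C\sqrt{Yf(m_t)}$ by the Cauchy–Schwarz inequality. Hence, almost surely, $f(m_t)\ge cY\ge ct^{-\kappa}$ for all large $t$. ∎
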